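\documentclass{article}
\usepackage{amsmath,amssymb,natbib,tikz}

\newtheorem{thm}{Theorem}
\newtheorem{mdef}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sq}{\mathcal{S}^{q-1}}
\newcommand{\cqfd}{\hfill $\square$}

\begin{document}

\title{A Short Proof of Fisher Consistency\\ for Distance-based Directional Depths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distance-based depth ranks the points of the unit sphere by their expected distance to a random direction. Pandolfo, Paindaveine and Porzio showed that, under a rotationally symmetric and strictly unimodal distribution, this depth decreases strictly with the angle to the mode. We prove their theorem, under its original assumptions, by taking the expectation of a single product of two differences. The only tool is the rotational invariance of the uniform distribution. Neither a comparison of spherical caps nor a folding of one hemisphere onto another is needed. The same product allows the assumptions to be weakened, and a similar one shows that the maximal depth increases with concentration.
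\end{abstract}

\section{Introduction}

Observations on the unit sphere $\Sq$ of $\R^q$, $q\geq 2$, come with no natural order, and depth functions are one way to supply it. Extending the arc distance depth of \cite{LS92}, \cite{PPP17} attached a depth to every bounded distance on $\Sq$. Their Theorem~3, which we take as the main theorem of that paper, is what justifies the construction. It says that when the density decreases strictly with the angle to a point $\theta_0$, so does the depth. This identifies not only the deepest point but also every depth region.

The original proof follows a geodesic $t\mapsto\theta_t$ from $\theta_0$ to $-\theta_0$, and integrates by parts to write the depth of $\theta_t$ as an integral of cap probabilities $P[\theta_t'W\geq s]$. That these probabilities decrease strictly in $t$ is then asserted without proof. This assertion is the theorem itself for a zero--one loss, so a complete proof along these lines still has the main step to supply.

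The simplest related arguments that we know of come from the literature on Fr\'echet means. \citet[Lemma~1 and Theorem~2]{MH21} identify the Fr\'echet mean of a radially decreasing density through a reflection that exchanges the mode and a competing point. Isometries of this kind are also used by \citet[Proposition~3.5]{Chen24} for $L^p$ centres on symmetric spaces, and by \citet[Theorem~6.2]{ABM24} for strictly increasing losses. The underlying idea is two-point symmetrization; see \cite{BT76}. These results concern the optimal point only, but on the sphere the reflection argument can be adapted to give the whole ordering. We use that adaptation as our benchmark.

The proof given here rests on one observation. Up to sign and an additive constant, the depth is a function $k(\theta'\theta_0)$, and every increment of $k$ is the expectation of a product whose sign is evident. Expanding a product of two differences is Chebyshev's classical device \citep[Section~2.17]{HLP52}. We apply it to four projections of one uniform random vector.

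Section~\ref{secdef} fixes the notation and Section~\ref{secprop} states the results. Section~\ref{secillu} gives a picture of the argument. Section~\ref{secdisc} compares it with the benchmark and with earlier inequalities. All proofs are in the appendix, and none relies on a cited result.

\section{Distance-based depths}
\label{secdef}

We consider rotation-invariant distances $d_\delta(\theta,\psi)=\delta(\theta'\psi)$. The arc length, cosine and chord distances correspond to $\delta(t)=\arccos t$, $1-t$ and $\sqrt{2(1-t)}$. The distance axioms play no role below, so we do not impose them.

\begin{mdef}[\citealp{PPP17}]
Let $\delta:[-1,1]\to\R^+$ be non-increasing, and let $W$ have distribution $H$ on $\Sq$. The depth of $\theta\in\Sq$ is
$$
D_{d_\delta}(\theta,H):=\delta(-1)-E_H[\delta(\theta'W)].
$$
\end{mdef}

Densities are taken with respect to the uniform distribution on $\Sq$; using surface area would only change the normalizing constants. A monotone real function on $[-1,1]$ is bounded and Borel measurable, so all expectations below exist.

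\section{Structural properties}
\label{secprop}

We begin with Theorem~3 of \cite{PPP17}.

\begin{thm}{\textbf{(Fisher consistency)}}
\label{thmain}
Let $\delta:[-1,1]\to\R^+$ be strictly decreasing. Let $H$ have density $x\mapsto c\,h(x'\theta_0)$, where $\theta_0\in\Sq$, $c>0$ and $h:[-1,1]\to\R^+$ is strictly increasing. Then $D_{d_\delta}(\theta,H)$ is a strictly increasing function of $\theta'\theta_0$. In particular, $\theta_0$ is the only deepest point.
\end{thm}

Neither $\delta$ nor $h$ has to be continuous. The proof needs no separate treatment of the circle or of the points $\pm\theta_0$. With a small addition, it also shows that only one of the two functions has to be strictly monotone.

\begin{thm}{\textbf{(One strict monotonicity suffices)}}
\label{thweak}
The conclusion of Theorem~\ref{thmain} still holds if $\delta$ is non-increasing, $h$ is non-decreasing, one of them is strictly monotone, and the other is not constant on $(-1,1)$.
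\end{thm}

This covers, for instance, the three distances above under a uniform distribution on a proper cap. With $h$ strictly increasing and $\delta$ the indicator of $[-1,s)$, it shows that $P_H[\theta'W\geq s]$ increases strictly with $\theta'\theta_0$ for each $s\in(-1,1)$. The step assumed in the original proof thus becomes a consequence.

The last result is Theorem~4 of \cite{PPP17}. For $\kappa>0$, the quantity involved is the maximal depth, by Theorem~\ref{thmain}.

\begin{thm}{\textbf{(Maximal depth and concentration)}}
\label{thconc}
Let $\delta:[-1,1]\to\R^+$ be strictly decreasing. Let $H_\kappa$ have density $x\mapsto c_\kappa h(\kappa x'\theta_0)$, where $h:\R\to\R^+$ is strictly increasing and differentiable, and $L(t):=t\,\frac{d}{dt}\log h(t)$ is strictly increasing. Then $\kappa\mapsto D_{d_\delta}(\theta_0,H_\kappa)$ is strictly increasing.
\end{thm}

The original proof differentiates the odds of a cap probability and then returns to the integral representation of the depth. Both steps can be skipped. The condition on $L$ gives a monotone likelihood ratio, and the standard argument for such families applies; see \cite{Leh55}.

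\section{Illustration}
\label{secillu}

Write $a_\gamma:=(\cos\gamma,\sin\gamma,0,\ldots,0)'$. Figure~\ref{fig} shows the four directions used to prove Theorem~\ref{thmain}. The function $\delta$ is applied to the projections of a point on $a_{\pm\alpha}$, and $h$ to its projections on $a_{\pm\beta}$. The two arrows point the same way, so both pairs of projections are ordered alike, whatever the point. Among the four pairings of $a_{\pm\alpha}$ with $a_{\pm\beta}$, only two inner products occur, and these are the two values to be compared.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.9]
\draw[gray] (0,0) circle (2);
\coordinate (A) at (110:2);
\coordinate (Am) at (-110:2);
\coordinate (B) at (40:2);
\coordinate (Bm) at (-40:2);
\draw[->,very thick] (Am) -- (A);
\draw[->,very thick] (Bm) -- (B);
\draw (A) -- (B) (Am) -- (Bm);
\draw[dashed] (A) -- (Bm) (Am) -- (B);
\node[above] at (A) {$a_\alpha$};
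\node[below] at (Am) {$a_{-\alpha}$};
\node[right] at (B) {$a_\beta$};
\node[right] at (Bm) {$a_{-\beta}$};
\end{tikzpicture}
\caption{Thin solid segments join directions with inner product $t=\cos(\alpha-\beta)$. Dashed segments join directions with inner product $s=\cos(\alpha+\beta)$.}
\label{fig}
\end{figure}

\section{Discussion}
\label{secdisc}

Adapted to Theorem~\ref{thmain}, the reflection argument would compare two points with $\theta'\theta_0>\psi'\theta_0$ in four steps:
\begin{itemize}
\item[(i)] construct the reflection $R$ in their bisecting hyperplane, and check that it exchanges them;
\item[(ii)] split the difference of their depths into integrals over two hemispheres;
\item[(iii)] change variables by $R$ in one integral, and recombine the two;
\item[(iv)] locate $\theta_0$ relative to the hyperplane, and deduce the sign of the resulting integrand, $\{\delta(\psi'w)-\delta(\theta'w)\}\{h(\theta_0'w)-h(\theta_0'Rw)\}$.
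\end{itemize}
In the appendix, (i) is replaced by taking the half-sum and half-difference of two angles, (ii) and (iii) disappear, and (iv) reduces to the positivity of the sine on $(0,\pi)$. Invariance is used once, to see that the depth is a function of $\theta'\theta_0$, which is part of the statement in any case. Everything after that is a pointwise inequality and linearity of expectation.

The gain is one of economy, and no new principle is claimed. Our product has the same sign pattern as the integrand in (iv), and \cite{MH21} already place two points at opposite angles. Moreover, the non-strict monotonicity of $k$ is a form of the bivariate inequality of \cite{Sle62}, extended to elliptical laws by \cite{DG72}. \cite{CS82} derive such expectation inequalities from explicit constructions. As we recall them, these also involve four coupled variables, so we claim no priority for that device. What this note adds is a self-contained derivation of the full depth theorem, strictness included, in a few lines.

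\appendix
\section*{Appendix: Proofs}

\noindent\textit{Proof of Theorem~\ref{thmain}.}
Let $U=(U_1,\ldots,U_q)'$ be uniform on $\Sq$. Its coordinates have the same joint law in every orthonormal basis, and unit vectors $a,b$ with $a'b=t$ read $e_1$ and $te_1+\sqrt{1-t^2}\,e_2$ in a suitable one. Hence
$$
k(a'b):=c\,E[\delta(a'U)\,h(b'U)]
$$
defines a function $k$ on $[-1,1]$, and $D_{d_\delta}(\theta,H)=\delta(-1)-k(\theta'\theta_0)$. We must show that $k(t)<k(s)$ whenever $-1\leq s<t\leq 1$.

Define $\alpha,\beta$ by $\alpha+\beta=\arccos s$ and $\alpha-\beta=\arccos t$, so that $0<\beta\leq\alpha<\pi$. Put $X_\gamma:=U_1\cos\gamma+U_2\sin\gamma$. Since $X_\gamma-X_{-\gamma}=2U_2\sin\gamma$, both $X_\alpha-X_{-\alpha}$ and $X_\beta-X_{-\beta}$ have the sign of $U_2$, which is almost surely non-zero. As $\delta$ is strictly decreasing and $h$ is strictly increasing,
\begin{equation}
\label{eqprod}
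Z:=\{\delta(X_\alpha)-\delta(X_{-\alpha})\}\{h(X_\beta)-h(X_{-\beta})\}<0
\quad\text{almost surely.}
\end{equation}
By the definition of $k$, we have $c\,E[\delta(X_\gamma)h(X_\eta)]=k(\cos(\gamma-\eta))$ for all $\gamma,\eta$. Expanding the product therefore gives
\begin{equation}
\label{eqexp}
c\,E[Z]=2k(t)-2k(s),
\end{equation}
so $k(t)<k(s)$.
\cqfd
\vspace{3mm}

\noindent\textit{Proof of Theorem~\ref{thweak}.}
Identity~(\ref{eqexp}) is unchanged, and now $Z\leq 0$. The factor in~(\ref{eqprod}) that involves the strictly monotone function is almost surely non-zero. Write the other factor as $g(X_\gamma)-g(X_{-\gamma})$, where $\gamma\in(0,\pi)$ and $g$ is monotone and not constant on $(-1,1)$. It suffices to show that this factor is non-zero with positive probability.

Let $m:=E[g(U_1)U_1]=E[\{g(U_1)-g(0)\}U_1]$. The function $v\mapsto\{g(v)-g(0)\}v$ does not change sign, and it is non-zero on some open subinterval of $(-1,1)$. Since $U_1$ falls in that interval with positive probability, $m\neq 0$. Next, $E[g(a'U)U]=ma$ for every unit vector $a$. For $a=e_1$, this follows by changing the signs of $U_2,\ldots,U_q$, and the general case follows by rotation. Taking second coordinates yields
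$$
E[\{g(X_\gamma)-g(X_{-\gamma})\}U_2]=2m\sin\gamma\neq 0,
$$
so the factor does not vanish almost surely.
\cqfd
\vspace{3mm}

\noindent\textit{Proof of Theorem~\ref{thconc}.}
Being non-negative and strictly increasing on $\R$, the function $h$ is positive. Fix $\kappa<\lambda$ and put $r(v):=h(\lambda v)/h(\kappa v)$. For $v\neq 0$,
$$
\frac{d}{dv}\log r(v)=\frac{L(\lambda v)-L(\kappa v)}{v}>0,
$$
so the continuous function $r$ is strictly increasing. Let $V,\tilde V$ be independent copies of $\theta_0'W$ under $H_\kappa$. They differ almost surely, so
$$
\{\delta(V)-\delta(\tilde V)\}\{r(V)-r(\tilde V)\}<0
\quad\text{almost surely.}
$$
Expanding and taking expectations gives $E[\delta(V)r(V)]<E[\delta(V)]\,E[r(V)]$. The density of $H_\lambda$ with respect to $H_\kappa$ is proportional to $r(x'\theta_0)$. Therefore
$$
E_{H_\lambda}[\delta(\theta_0'W)]
=\frac{E[\delta(V)r(V)]}{E[r(V)]}
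<E_{H_\kappa}[\delta(\theta_0'W)],
$$
that is, $D_{d_\delta}(\theta_0,H_\lambda)>D_{d_\delta}(\theta_0,H_\kappa)$.
\cqfd

\end{document}
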